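# The Sample Complexity of Linear Optimal Values in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a polynomial, the number of samples needed to learn a near-optimal policy when the optimal action-value function is linear in $d$ known features. For horizon $H$, $A$ actions and accuracy $\varepsilon\le 1/d$, this number lies between $c(\Psi/\varepsilon)^c$ and $(\Psi H/\varepsilon)^C$, where $c,C>0$ are absolute constants and

$$\Psi=\min\Big\{2^d,\ \min_{1\le m\le H}A^{\lceil H/m\rceil-1}\binom{d+m}{m}\Big\}.$$

Our main contribution is the lower bound. It shows that $2^{\Omega(d)}$ samples are necessary with only two actions, horizon $d^2$, constant accuracy and known transitions. The proof rests on a contraction theorem, which uses expander codes to hide $n$ bits in $O(n)$ features. Finally, we give two online algorithms that together attain the upper bound.

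## 1 Introduction

Most reinforcement learning (RL) algorithms look for a value function within a small parametric family. Dadashi et al. (2019) showed that the value functions of a finite Markov decision process (MDP) form a polytope, whose dominating vertex is the optimal value function. They ended by asking how this geometry bears on representation learning and function approximation. A basic form of that question is how much of the polytope a representation must contain. If $d$ features span the action values of *every* policy, polynomially many samples suffice (Lattimore et al., 2020; Weisz et al., 2023).

In this paper we consider the other extreme, where the features need only express the dominating vertex $Q^*$. This problem goes back to Wen & Van Roy (2013). Weisz et al. (2021) showed that it can require $2^{\Omega(d)}$ samples, using exponentially many actions. We find its complexity for every dimension, horizon and number of actions, through three results.

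**Contraction theorem.** We show that the dependence of action values on a hidden $n$-bit word can be halved in $O(n)$ binary decisions, while almost nothing about the word is revealed. The construction uses only $O(n)$ features.

**Exponential hardness with two actions.** Iterating the contraction gives a lower bound of $2^{\Omega(d)}$ for two actions and horizon $d^2$. The exponent is optimal. The bound holds whichever norm constrains the features, and also under discounting.

**Characterization in all regimes.** With more features the contraction is stronger, and with more actions it is faster. We show that the resulting trade-off is the true one. It is described by $\Psi$, both for online learners and for learners with a simulator.

Our results count samples. We make no claim about running time and do not optimize constants.

## 2 Preliminaries

We consider a finite MDP whose states are arranged in layers $1,\dots,H$. It has a start state $s_1$, $A\ge2$ actions, and random rewards in $[-1,1]$. Each state-action pair has a feature vector $\phi(s,a)\in\mathbb R^d$, and we assume that

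$$Q^*(s,a)=\langle\phi(s,a),\theta^*\rangle,\qquad \|\phi(s,a)\|_2\le1,\qquad\|\theta^*\|_2\le1. \tag{1}$$

With probability at least $3/4$, a learner must return a policy $\pi$ with $V^\pi(s_1)\ge V^*(s_1)-\varepsilon$, where $0<\varepsilon\le1$.

An *online* learner plays episodes from $s_1$ and sees the features of all actions at the states it visits. A *generative* learner knows all states, features and transition probabilities, and may sample the reward of any pair. We write $N_{\rm on}(d,H,A,\varepsilon)$ and $N_{\rm gen}(d,H,A,\varepsilon)$ for the least numbers of samples that suffice on all MDPs satisfying (1). An episode counts as $H$ samples, so $N_{\rm gen}\le N_{\rm on}$.

Logarithms are binary, and $\ell=\lfloor\log A\rfloor$. The letters $c,C$ denote positive absolute constants.

### 2.1 Derivations on the Boolean Cube

Our hard MDPs are indexed by a hidden word $z\in\{0,1\}^n$, and we regard each action value as a function of $z$. For a vector $x$, let $\bar x=\operatorname{avg}_i x_i$ and $\|x\|=(\operatorname{avg}_i x_i^2)^{1/2}$.

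**Definition 1 (Sensitivity).** For $F:\{0,1\}^n\to\mathbb R$, let $L_i(F)$ be $n$ times the largest change in $F$ caused by flipping bit $i$. Let $[F]=\|L(F)\|$. We call $F$ *$\sigma$-flat* if it is affine and $L_i(F)\le\sigma$ for all $i$.

Thus $[\cdot]$ is a seminorm, and $\max F-\min F\le[F]$. If $F=\text{const}+\operatorname{avg}_i w_iz_i$, then $L_i(F)=|w_i|$.

Let $8$ divide $n$, and let $\mathcal C\subseteq\{0,1\}^n$ be a binary linear code of dimension at least $n/2$. Let $\mathcal F$ be spanned by the constant function and $d_0$ nonconstant characters $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$, including all those with $|S|=1$.

**Definition 2 (Derivation).** A *step* from $F\in\mathcal F$ consists of a finitely supported random variable $\omega$ and children $F_{\omega,1},\dots,F_{\omega,A}\in\mathcal F$ such that

$$F(z)=\mathbb E_\omega\max_a F_{\omega,a}(z) \tag{2}$$

for all but a $2^{-n/4}$ fraction of $z\in\mathcal C$. The remaining words are *exceptional* for the step. A *derivation* is a finite tree of steps. A *choice* is an identity $F=\max(F_0,F_1)$, with $F_0,F_1\in\mathcal F$, that holds on all of $\mathcal C$.

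Children may be repeated, so $\ell$ successive choices merge into one step. A derivation can be padded with trivial steps, multiplied by a positive number, or shifted by a member of $\mathcal F$.

Equation (2) is a Bellman equation whose reward almost never depends on $z$. If the leaves also barely depend on $z$, then no sample is informative.

**Proposition 1.** *Suppose every 1-flat function has a derivation of depth at most $H-1$ in which all functions satisfy $[F]\le\Lambda$ and all leaves satisfy $[F]\le2^{-n/8}$. If $d>d_0$ and $\varepsilon\le\sqrt{n/d_0}/(100\Lambda)$, then $N_{\rm gen}(d,H,A,\varepsilon)\ge2^{n/8-2}$.*

Proofs are deferred to the appendix.

## 3 The Cost of the Dominating Vertex

### 3.1 Features from Expanders

Fix $\beta=1/25$, $\lambda=10^{-4}$ and $D=4\cdot10^8$. Marcus et al. (2015) proved that for every $N$ there is an $N\times N$ matrix $W_N$, an average of $D$ permutation matrices, whose operator norm on mean-zero vectors is at most $2\sqrt{D-1}/D\le\lambda$. Let $n$ be a multiple of $D$.

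We identify the $n$ bits with the edges of the $D$-regular bipartite multigraph of $W_{n/D}$. A *star* is the set of $D$ edges at one vertex, in a fixed order. Let $\mathcal C_0$ be a linear code of length $D$, dimension $3D/4$ and distance at least $\beta D$. It exists by the Gilbert–Varshamov bound, since the binary entropy of $\beta$ is below $1/4$. We take $\mathcal C$ to be the set of words whose restriction to every star lies in $\mathcal C_0$.

For the features, let $M=W_n$, fix an integer $p\ge64$, and put $q=70p$. A *walk* is a sequence of bits $i_0,i_1,\dots$ with $M(i_t,i_{t+1})>0$. A *cell* is a star, or the union of two walks of $2q$ steps from a common start. We let $\mathcal F$ be spanned by the characters $\chi_S$ with $S$ contained in a cell.

**Lemma 1.** *The code $\mathcal C$ has dimension at least $n/2$, and $\dim\mathcal F\le nC^p$. The space $\mathcal F$ contains every function of the bits in one cell, and is closed under fixing a bit.*

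### 3.2 Contraction

**Theorem 1 (Contraction Theorem).** *Every 1-flat function has a derivation of depth at most $C\lceil n/\ell\rceil$ whose leaves are $2^{-p/2}$-flat. All functions in it satisfy $[F]\le37q\,2^p$.*

The theorem depends on three lemmas. The first makes a function affine by letting the agent guess bits and charging for mistakes.

**Lemma 2 (Guessing).** *If $F\in\mathcal F$ depends on $k$ bits, then $k$ successive choices lead from $F$ to affine functions. Every function $G$ along the way has $L_i(G)\le L_i(F)$ for all $i$.*

The second uses the code to turn a bound on the average sensitivity into a bound on the largest.

**Lemma 3 (Flattening).** *If $F$ is affine and $[F]\le1$, then at most $Cn$ successive choices lead from $F$ to $(2/\lambda)$-flat functions. Every function $G$ along the way has $[G]\le3/\lambda$.*

The third replaces an average of absolute values by a linear combination. A generative learner can inspect very unlikely states, so the coefficients must be controlled on every branch. We achieve this by sampling from a Pólya urn.

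**Lemma 4 (Urn).** *Let $G,Y_1,\dots,Y_k\in\mathcal F$, and let $t_1,\dots,t_k$ be finitely supported real random variables. Suppose that*

$$G=\mathrm{const}+\operatorname{avg}_v\mathbb E|Y_v-t_v|$$

*on all but a $2^{-n/4}$ fraction of $\mathcal C$. Then $G$ has a derivation of depth $\lceil k/\ell\rceil$ whose functions have the form $\mathrm{const}+\mu G+\operatorname{avg}_v\xi_vY_v$, with $\mu\in[0,1]$ and $\|\xi\|^2\le8$. At the leaves, $\mu=0$.*

The following example shows where the contraction comes from.

**Example 1.** If $t$ is uniform on $[-R,R]$ and $|y|\le R$, then

$$y^2=2R\,\mathbb E|y-t|-R^2. \tag{3}$$

If $y$ takes finitely many values, Carathéodory's theorem lets us give $t$ finite support. So the square of a quantity known to be at most $R$ is a random two-action decision between functions of slope $\pm2R$.

The plan is to write a flat function approximately as a square, make the squared quantity small by a round of guessing, and apply (3). The square of a global average would need order $n^2$ features. We use a sum of squares of *local* averages instead. It equals the square of the global average plus a variance, and expansion makes the contribution of the variance small.

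### 3.3 Consequences of Theorem 1

Repeating the contraction meets the hypothesis of Proposition 1.

**Corollary 1.** *There is an absolute integer $C_0\ge2$ with the following property. If $D$ divides $n$, $p\ge64$,*

$$d\ge nC_0^{\,p}\qquad\text{and}\qquad H\ge C_0\lceil n/p\rceil\lceil n/\ell\rceil,$$

*then $N_{\rm gen}(d,H,A,C_0^{-p})\ge2^{n/8-2}$.*

Taking $p=64$ gives a bound at constant accuracy.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that*

$$N_{\rm gen}(d,H,A,\varepsilon_0)\ \ge\ c\,2^{\,c\min\{d,\ H,\ \sqrt{H\log A}\}}.$$

*In particular, $2^{\Omega(d)}$ samples are necessary when $A=2$ and $H=d^2$.*

Neither the Euclidean geometry nor the finite horizon is essential.

**Corollary 2.** *Theorem 2 remains true, with other absolute constants, in each of the following settings.*

1. *The constraints in (1) are replaced by $\|\phi\|_X\le1$ and $\|\theta^*\|_{X^*}\le1$, for an arbitrary $d$-dimensional normed space $X$.*
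2. *The MDP is discounted by $\gamma\in(0,1)$, and $H$ stands for $\lfloor1/(1-\gamma)\rfloor$.*

### 3.4 The Sample Complexity

We can now state the full characterization. Its lower bound comes from optimizing $n$ and $p$ in Corollary 1. Its upper bound comes from the algorithms of Section 5.

**Theorem 3.** *Let*

$$\Psi=\min\Big\{2^d,\ \min_{1\le m\le H}A^{\lceil H/m\rceil-1}\binom{d+m}{m}\Big\}.$$

*For all $d\ge6$, $H\ge1$, $A\ge2$ and $\varepsilon\le1/d$,*

$$c\,(\Psi/\varepsilon)^c\ \le\ N_{\rm gen}\ \le\ N_{\rm on}\ \le\ (\Psi H/\varepsilon)^C .$$

*The upper bound holds for every $\varepsilon\le1$.*

If $H\le2^d$, then $H\le\Psi^2$, so both bounds are powers of $\Psi/\varepsilon$. The table evaluates $\Psi$ in three regimes.

| Regime | $\Psi$ |
|---|---|
| $H\ge d+d^2/\log A$ | $2^{\Theta(d)}$ |
| $A\ge2^d$ | $\min\{2^d,\binom{d+H}{H}\}$ |
| $d\ge H^2$ and $1/H\le\log A/\log d\le H$ | $2^{\Theta(\min\{d,\sqrt{H\log A\log d}\})}$ |

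The threshold in the first row is sharp: $\Psi=2^{o(d)}$ when $H=o(d+d^2/\log A)$. Going from exponentially many actions to two therefore leaves the problem exponential in $d$. It only moves the horizon at which this happens from $d$ to $d^2$.

## 4 Related Work

**Lower bounds.** Du et al. (2020) proved hardness for approximately linear values. Weisz et al. (2021) proved a $2^{\Omega(\min\{d,H\})}$ bound under exact linearity with exponentially many actions, as well as bounds of the form $d^{\Theta(H)}$ for short horizons. Wang et al. (2021) added a constant action gap in the online setting.

The closest work is Weisz et al. (2022). They obtain $2^{\Omega(k)}$ with $k=\min\{d^{1/4},H^{1/2}\}$ actions, and leave open both stochastic transitions with a fixed number of actions and the discounted case. Geometrically shrinking values and the repeated guessing of a hidden word are ideas from Weisz et al. (2021; 2022). The latter paper also shows that deterministic transitions with a fixed number of actions admit a polynomial planner, so our random transitions are necessary.

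**Upper bounds and computation.** Kane et al. (2023) prove computational hardness. For deterministic systems they also give algorithms roughly exponential in $\min\{d,\sqrt H\}$, and the idea of cutting the horizon into blocks appears there. Proposition 2 combines it with the tensor-power argument of Barvinok (2014) and the minimum-distance estimator of Yatracos (1985). Proposition 3 builds on approximate linear programming (de Farias & Van Roy, 2003). Under the stronger assumption of linear Bellman completeness, Fan (2026) gives a polynomial-time learner.

**Expanders.** The code $\mathcal C$ is due to Tanner (1981) and Sipser & Spielman (1996). Guruswami et al. (2010) used real analogues of such codes to spread out vectors, in the spirit of Lemma 3. Amplification by expander walks is due to Ajtai et al. (1987).

## 5 Learning the Dominating Vertex

Write $V_x(s)=\max_a\langle\phi(s,a),x\rangle$, and let $\pi_x$ be the corresponding greedy policy. Both algorithms use the identity

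$$V^*(s_1)-V^\pi(s_1)=\sum_{h=1}^H\mathbb E^\pi[V^*(s_h)-Q^*(s_h,a_h)]. \tag{4}$$

By (4), it suffices to solve the following *layer problem* for $h=1,\dots,H$ in turn, each with failure probability $1/(4H)$. Given a policy $\nu_0$ on the layers before $h$, find $\theta$ with

$$\mathbb E^{\nu_0}[V^*(s_h)-Q^*(s_h,\pi_\theta(s_h))]\le\varepsilon/H.$$

### 5.1 Value Iteration with Checkpoints

We fit values at only $m$ layers and cross the layers between them by importance sampling. Keeping $B=\binom{d+m}{m}$ exploratory policies at each checkpoint limits the growth of the error to a factor $6B^{1/m}$ per checkpoint.

**Proposition 2.** *For $1\le m\le H$, we have $N_{\rm on}\le\big(6^mA^{\lceil H/m\rceil-1}\binom{d+m}{m}H/\varepsilon\big)^C$.*

### 5.2 Linear Programming with Cuts

The Bellman inequalities are convex constraints on $\theta$. Running $\pi_x$ tests these inequalities at the unknown point $\theta^*-x$. By trying $2^{O(d)}$ directions $x$, we can remove a $2^{-O(d)}$ fraction of the remaining candidates.

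**Proposition 3.** $N_{\rm on}\le(2^dH/\varepsilon)^C$.

## 6 Discussion and Concluding Remarks

We determined the cost of representing only the optimal action values. With $d$ features, spanning the values of all policies leads to polynomial sample complexity. Containing only the dominating vertex leads to $2^{\Theta(d)}$, even with two actions.

Several questions remain. The exponents $c$ and $C$ are far apart. The lower bound of Theorem 3 is proved for $\varepsilon\le1/d$, and at constant accuracy our bounds can differ by a factor $O(\log(dH))$ in the exponent. We also do not know whether $(\Psi AH/\varepsilon)^{O(1)}$ running time is achievable.

# Appendix

## A Details of the Markov Decision Processes

Assume the hypothesis of Proposition 1, which forces $\Lambda\ge1$. We construct MDPs $\mathcal M_z$ that differ only in their rewards. We write $\hat F(S)$ for the coefficient of $\chi_S$ in $F$.

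**Hidden words.** Choose a set $I$ of $n/8$ coordinates onto which $\mathcal C$ projects surjectively. Let $\mathcal C_+$ and $\mathcal C_-$ be the codewords that equal $1$ and $0$, respectively, on all of $I$. Each has density $2^{-n/8}$ in $\mathcal C$. The function $F_*(z)=\frac1n\sum_{i\in I}(z_i-\frac12)$ is 1-flat and equals $\pm1/16$ on $\mathcal C_\pm$.

**States and transitions.** Every pair $(s,a)$ carries a label $F_{s,a}\in\mathcal F$. At $s_1$, action 1 has label $F_*$ and the other actions have label $-F_*$. Below these we attach their derivations, padded to depth $H-1$. That is, from a pair labelled $F$ the process draws the variable $\omega$ of the step from $F$, and moves to a new state whose actions are labelled $F_{\omega,a}$.

Let $c_s=\max_a\hat F_{s,a}(\emptyset)$. Every label is within $\Lambda$ of its mean. A label with mean below $c_s-2\Lambda$ is therefore everywhere smaller than a sibling with mean $c_s$. We replace it, with its subtree, by a copy of that sibling. This preserves (2) and ensures $|\hat F_{s,a}(\emptyset)-c_s|\le2\Lambda$.

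**Features.** Put $\alpha=\sqrt{n/d_0}/(6\Lambda)$. With $S$ ranging over the nonconstant characters of $\mathcal F$, define

$$\theta_z=\tfrac1{\sqrt2}\Big(1,\ \big(\chi_S(z)/\sqrt{d_0}\big)_S\Big),\qquad \phi(s,a)=\sqrt2\,\alpha\Big(\hat F_{s,a}(\emptyset)-c_s,\ \big(\sqrt{d_0}\,\hat F_{s,a}(S)\big)_S\Big).$$

Then $\|\theta_z\|_2=1$ and $Q_z(s,a):=\langle\phi(s,a),\theta_z\rangle=\alpha(F_{s,a}(z)-c_s)$. By Parseval's identity,

$$\sum_{S\ne\emptyset}\hat F(S)^2\le\sum_i\sum_{S\ni i}\hat F(S)^2\le\sum_i\frac{L_i(F)^2}{4n^2}=\frac{[F]^2}{4n}.$$

Since $d_0\ge n$, we get $\|\phi\|_2^2\le2\alpha^2\Lambda^2(4+d_0/(4n))\le1/4$.

**Rewards.** Rewards in $\mathcal M_z$ take the values $\pm1$, with mean

$$r_z(s,a)=Q_z(s,a)-\mathbb E_{s'}\max_{a'}Q_z(s',a')\in[-1,1].$$

The second term is omitted in layer $H$. Backward induction gives $Q^*=Q_z$, so (1) holds exactly.

## B Notation for the Proofs

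We write $x\circ y$ for the entrywise product, and inequalities between vectors are entrywise. The operators $P_L$ and $P_R$ on $\mathbb R^n$ replace each entry by its average over its left or right star. On vectors that depend only on the left endpoint, $P_R$ acts as $W_{n/D}^\top$. Hence

$$\|P_RP_Lx\|\le|\bar x|+\lambda\|x\|. \tag{5}$$

In the upper bounds, features and values in layer $H+1$ are zero.

## C Supplementary Results

**Lemma 5.** *Let $B=\binom{d+m}{m}$. Every finite nonempty family of seminorms on $\mathbb R^d$ has a nonempty subfamily of at most $B$ members such that, at every point, the maximum over the family is at most $B^{1/m}$ times the maximum over the subfamily.*

*Proof.* Write each seminorm as $\max_{v\in K}|\langle v,x\rangle|$ with $K$ compact. As $v$ ranges over the union of these sets, the tensors $v^{\otimes m}$ span a space of dimension $r\le B$. The case $r=0$ is trivial. Otherwise choose $v_1,\dots,v_r$ whose tensors have the largest absolute determinant in that space. By Cramer's rule, every $v^{\otimes m}$ is a combination of these tensors with coefficients in $[-1,1]$. Pairing with $x^{\otimes m}$ gives $|\langle v,x\rangle|^m\le B\max_i|\langle v_i,x\rangle|^m$. Keep the seminorms from which the $v_i$ came. ∎

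**Lemma 6.** *If $\varepsilon\le1/6$, then $N_{\rm gen}\ge c/\varepsilon^2$.*

*Proof.* At $s_1$, give action 1 the feature $e_1$ and the other actions $-e_1$. Let $\theta^*=\pm3\varepsilon e_1$, use $\pm1$ rewards with the corresponding means, and make all later features and rewards zero. An $\varepsilon$-optimal policy identifies the sign. Each sample has Kullback–Leibler divergence $O(\varepsilon^2)$ between the two cases, and Pinsker's inequality gives the claim. ∎

## D Proofs

### Proposition 1

Draw $z$ uniformly from $\mathcal C_+\cup\mathcal C_-$. For any fixed step, $z$ is exceptional with probability at most $2^{-n/8}$.

We define reference means $r_0$ that do not depend on $z$. Before layer $H$, let $r_0(s,a)=\alpha(\mathbb Ec_{s'}-c_s)$. By (2), this equals $r_z(s,a)$ for every nonexceptional $z$, so it lies in $[-1,1]$. In layer $H$, let $r_0(s,a)=\alpha(\hat F_{s,a}(\emptyset)-c_s)\in[-1,1]$. There $|r_z-r_0|\le\alpha[F_{s,a}]\le2^{-n/8}$. So for every pair,

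$$\mathbb E_z\,\tfrac12|r_z(s,a)-r_0(s,a)|\le2^{-n/8}. \tag{6}$$

Run a learner with $N$ queries on $\pm1$ rewards with means $r_0$. This run is independent of $z$. Couple it with the run on $\mathcal M_z$ so that, while the two agree, the answers to a query $(s,a)$ differ with probability $\frac12|r_z(s,a)-r_0(s,a)|$. Summing (6) over the queries of the reference run shows that the runs differ with probability at most $N2^{-n/8}$.

At $s_1$, action 1 is better than the others by $\alpha/8$ if $z\in\mathcal C_+$, and worse by $\alpha/8$ otherwise. Since $\varepsilon<\alpha/16$, an $\varepsilon$-optimal policy gives action 1 probability above $1/2$ exactly when $z\in\mathcal C_+$. The output of the reference run passes this test with probability $1/2$. Therefore $3/4\le1/2+N2^{-n/8}$. ∎

### Lemma 1

Each of the $2n/D$ stars imposes $D/4$ linear conditions, so $\dim\mathcal C\ge n/2$. There are at most $nD^{4q}$ pairs of walks, and each pair covers at most $4q+1$ bits. Hence

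$$\dim\mathcal F\le(2n/D)2^D+nD^{4q}2^{4q+1}\le nC^p.$$

The remaining claims hold because the sets indexing the characters include all subsets of each cell. ∎

### Lemma 2

Process the $k$ bits in turn. If the current function $G$ has $L_i(G)\le L_i(F)$, then

$$G(z)=\max_{b\in\{0,1\}}\Big\{G(z\text{ with }z_i\text{ set to }b)-\tfrac1nL_i(F)\,\mathbf 1[z_i\ne b]\Big\},$$

with the maximum attained at $b=z_i$. Both children lie in $\mathcal F$. Their $i$-th sensitivity is $L_i(F)$, and no other sensitivity increases. After $k$ choices only a constant and the affine penalties remain. ∎

### Lemma 3

We first show how to spread an affine function $G=\operatorname{avg}_ix_iz_i$ with $k\ge1$ nonzero coefficients. For a left star $S$, let $G_S(z)=\frac1n\sum_{i\in S}x_iz_i$. With dist denoting Hamming distance, define the Lipschitz extension

$$\tilde G_S(z)=\max_{y\in\mathcal C_0}\Big\{G_S(y)-\frac{\sum_{i\in S}|x_i|}{n\beta D}\operatorname{dist}(y,z|_S)\Big\}\in\mathcal F.$$

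If $z\in\mathcal C$, every $y\ne z|_S$ is at distance at least $\beta D$, so the maximum is attained at $y=z|_S$. Thus $\tilde G=\sum_S\tilde G_S$ equals $G$ on $\mathcal C$, and replacing $G$ by $\tilde G$ is a choice with equal children.

The function $\tilde G$ depends on at most $Dk$ bits, and $L(\tilde G)\le\beta^{-1}P_L|x|$. Apply Lemma 2 to it, and then repeat the whole procedure with the right stars. In at most $3D^2k$ choices we reach affine functions whose coefficients satisfy $|x'|\le\beta^{-2}P_RP_L|x|$. All intermediate functions have seminorm at most $\beta^{-2}\|x\|$.

If $k\le\lambda^2n$, then $\operatorname{avg}_i|x_i|\le\lambda\|x\|$ by Cauchy–Schwarz. In that case (5) gives

$$\|x'\|\le2\lambda\beta^{-2}\|x\|\le\|x\|/4. \tag{7}$$

Now write the current function as a constant plus a *settled* and an *active* linear part. Initially the whole linear part of $F$ is active. At stage $j=0,1,\dots$, the active coefficients satisfy $\|x\|\le4^{-j}$. Move those of size at most $2^{-j}/\lambda$ to the settled part. At most $\lambda^24^{-j}n$ nonzero coefficients remain active. If there are none, stop. Otherwise spread the active part, and (7) restores the invariant for stage $j+1$.

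The process stops once $\lambda^24^{-j}n<1$. It uses at most $\sum_j3D^2\lambda^24^{-j}n\le Cn$ choices. Settled coefficients never exceed $\sum_j2^{-j}/\lambda=2/\lambda$ in size. Every function has seminorm at most $2/\lambda+\beta^{-2}\le3/\lambda$. ∎

### Lemma 4

Subtracting a constant from $G$, assume that the constant in the hypothesis is zero. We make $k$ draws. Suppose $j$ draws have been made, and index $v$ has appeared $N_v$ times. The next draw picks $v$ with probability $(1+N_v)/(k+j)$, takes a fresh copy of $t_v$, and produces

$$X_{j+1}=\frac{k+j}{k^2(1+N_v)}(Y_v-t_v)\in\mathcal F.$$

For every nonexceptional $z$, the conditional expectation of $|X_{j+1}(z)|$ is $G(z)/k$.

After $j$ draws, with signs $\sigma_i=\pm1$ chosen by the agent, the current function is

$$(1-j/k)G+\sum_{i\le j}\sigma_iX_i.$$

In one step, $\omega$ consists of the next $r=\min\{\ell,k-j\}$ draws, and the children correspond to the $2^r$ sign patterns. Maximizing over the signs gives $\sum_{j<i\le j+r}|X_i|$, whose expectation is $rG/k$. This is (2).

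The $i$-th appearance of $v$ contributes at most $2/i$ to $|\xi_v|$. By Cauchy–Schwarz,

$$|\xi_v|\le2\sum_{i\le N_v}1/i\le2\sqrt{2N_v}.$$

Since $\sum_vN_v\le k$, we have $\|\xi\|^2\le8$ on every branch. ∎

### Theorem 1

Let $F=\text{const}+\operatorname{avg}_iw_iz_i$ with $|w_i|\le1$, and put $\tau=2^{-p}$. Since $0.98^{70}<1/4$, we have $\lambda^q\le0.98^q\le\tau^2$.

**Step 1: a sum of local squares.** For a partial guess $b\in\{0,1\}^j$, let $Z_b(z)$ be the diagonal matrix with entries $\mathbf 1[z_i=b_i]$ for $i\le j$ and $1$ for $i>j$. Define the following functions of $z$:

$$x=(\mathbf 1+\tau\,w\circ z)\circ\big((Z_bM)^q\mathbf 1\big),\qquad y=M^qx,\qquad G_b=\|y\|^2.$$

Let $i_0,i_1,\dots$ be the Markov chain with transition matrix $M$. Then

$$x_i=\mathbb E\Big[(1+\tau w_iz_i)\prod_{t<q}Z_b(i_t,i_t)\ \Big|\ i_0=i\Big]. \tag{8}$$

So each $x_i$ and $y_i$ is an average of $[0,2]$-valued functions of the bits on one walk of $2q$ steps from $i$. Therefore $x_i$, $y_i$, $y_i^2$ and $G_b$ lie in $\mathcal F$.

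Flipping a bit changes a term of (8) by at most 2, and only if the walk visits that bit before time $q$. For any $\xi\in\mathbb R^n$ this gives $L(\operatorname{avg}_i\xi_ix_i)\le2\sum_{t<q}(M^\top)^t|\xi|$. Hence

$$[\operatorname{avg}_i\xi_ix_i]\le2q\|\xi\|. \tag{9}$$

Because $M$ is doubly stochastic, the same observation shows that a flip changes the entries of $x$, and of $y$, by at most $2q/n$ on average. Hence $[G_b]\le8q$.

For the empty guess, $Z_b$ is the identity. Expanding the square gives

$$F=\text{const}+\frac{G_\emptyset}{2\tau}-E,\qquad E=\frac\tau2\|M^q(w\circ z)\|^2\in\mathcal F.$$

The entries of $M^q(w\circ z)$ lie in $[-1,1]$, and a flip changes them by at most $1/n$ on average. So $[E]\le\tau$. We carry $E$ along unchanged through Steps 2 and 3.

**Step 2: guessing the word.** The value $G_b(z)$ is nondecreasing in the entries of $Z_b(z)$. Appending the correct bit to $b$ leaves this matrix unchanged, and appending the wrong bit lowers one entry. Thus $G_b=\max(G_{b0},G_{b1})$, and $n$ choices lead to complete guesses $b$.

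Call $z$ exceptional if $\operatorname{dist}(z,b)<\beta n$. There are at most $2^{n/4}$ such words, so they form at most a $2^{-n/4}$ fraction of $\mathcal C$. For any other $z$ and any vector $u$, splitting $u$ into its mean and a mean-zero part gives

$$\|Z_bMu\|\le(\sqrt{1-\beta}+\lambda)\|u\|\le0.98\|u\|.$$

Consequently $0\le\bar y=\bar x\le2\cdot0.98^q\le2\tau^2$.

**Step 3: removing the squares.** We have

$$G_b=\operatorname{avg}_i(y_i-\bar y)^2+\bar y^2.$$

Apply (3) with $R=2$ to each term of the average, and with $R=2\tau^2$ to $\bar y^2$. This gives the hypothesis of Lemma 4 with $k=2n$ and

$$Y_i=8(y_i-\bar y),\qquad Y_{n+i}=8\tau^2\bar y\qquad(1\le i\le n).$$

All these functions lie in $\mathcal F$. The function $\bar y^2$ need not, but it never occurs as a node.

Split the coefficient vector from Lemma 4 into halves $\xi',\xi''\in\mathbb R^n$, each of norm at most 4. The resulting linear combination equals $\operatorname{avg}_i\eta_ix_i$, where

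$$\eta=4(M^\top)^q\big(\xi'-\overline{\xi'}\,\mathbf 1\big)+4\tau^2\,\overline{\xi''}\,\mathbf 1,\qquad\|\eta\|\le16\lambda^q+16\tau^2\le32\tau^2.$$

By (9), its seminorm is at most $64q\tau^2$. After we divide by $2\tau$ and subtract $E$, the leaves have seminorm at most $33q\tau$. Every function so far has seminorm at most $4q/\tau+33q\tau\le37q/\tau$.

**Step 4: restoring flatness.** Apply Lemma 2, and then Lemma 3 scaled by $33q\tau$. The intermediate seminorms are at most $99q\tau/\lambda\le1$. The leaves are $(66q\tau/\lambda)$-flat, and for $p\ge64$,

$$66q\tau/\lambda=4.62\cdot10^7\,p\,2^{-p}\le2^{-p/2}.$$

Steps 2 and 4 use $O(n)$ choices, which we merge in groups of $\ell$. Step 3 has depth $\lceil2n/\ell\rceil$. The total depth is at most $C\lceil n/\ell\rceil$. ∎

### Corollary 1

Apply Theorem 1 repeatedly, rescaling each time. After $\lceil n/p\rceil$ rounds the leaves are $2^{-n/2}$-flat. The depth is at most $C\lceil n/p\rceil\lceil n/\ell\rceil$, and we may take $\Lambda=37q2^p$. By Lemma 1, both $(d_0+1)/n$ and $100\Lambda\sqrt{d_0/n}$ are at most $C_0^p$ when $C_0$ is large enough. Proposition 1 applies. ∎

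### Theorem 2

Take $p=64$ and $\varepsilon_0=C_0^{-64}$. Let $n$ be the largest multiple of $D$ not exceeding $\varepsilon_0\min\{d,H,\sqrt{H\log A}\}$. If $n=0$, the minimum is bounded by an absolute constant and Lemma 6 suffices. Otherwise $nC_0^{64}\le d$, and

$$C_0\lceil n/p\rceil\lceil n/\ell\rceil\le C_0\big(n+2n^2/\log A\big)\le H.$$

Corollary 1 gives the result. ∎

### Corollary 2

(1) The quotient-of-subspace theorem (Milman, 1985) gives a subspace $E\subseteq X$ and a linear map $T$ from $E$ onto Euclidean $\mathbb R^k$, with $k\ge d/2$. It has norm at most 1, and every unit vector has a preimage of norm at most $C$.

Take the hard family in dimension $k$. Replace each $\phi$ by a preimage of $\phi/C$ of norm at most 1. Replace each $\theta_z$ by a Hahn–Banach extension of $\langle T\,\cdot,\theta_z\rangle$. Divide all rewards by $C$. All values are divided by $C$, and the samples carry the same information as before.

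(2) Multiply the features and rewards of layer $h$ by $\gamma^{H-h}$, and append an absorbing state with zero features and rewards. Then $\gamma^{H-h}Q_z$ solves the discounted Bellman equation. The gap at $s_1$ is multiplied by $\gamma^{H-1}\ge1/e$. ∎

### Proposition 2

Put $k=\lceil H/m\rceil$, $B=\binom{d+m}{m}$ and $\zeta=\varepsilon/(20H^26^mB)$. Let $T$ be a $\zeta$-net of the unit ball with $|T|\le(3/\zeta)^d$, and let $\tilde\theta\in T$ be within $\zeta$ of $\theta^*$. Every action of $\pi_{\tilde\theta}$ is within $2\zeta$ of optimal.

For the layer problem at $h$, let $h_j=h+(j-1)k$ for $j=1,\dots,J$, where $J\le m$ is maximal with $h_J\le H$. Set $h_{J+1}=H+1$. Write $\phi_j$ for the feature vector played at layer $h_j$. For a policy $\nu$ specified through that layer, define the seminorm $|x|_\nu=\mathbb E^\nu|\langle\phi_j,x\rangle|$. Write $\nu t$ for $\nu$ extended by $\pi_t$ through the next checkpoint.

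**Collecting data.** Start with $\mathcal P_1=\{\nu_0t:t\in T\}$, and form its empirical seminorms from episodes of $\nu_0$. Given $\mathcal P_j$, apply Lemma 5 to its empirical seminorms to select $\mathcal D_j\subseteq\mathcal P_j$. Let $\mathcal P_{j+1}=\{\nu t:\nu\in\mathcal D_j,\ t\in T\}$.

For each $\nu\in\mathcal D_j$, collect fresh episodes that follow $\nu$ and then act uniformly. For $t,u\in T$ and $x\in T-T$, define

$$\sigma_x=\operatorname{sign}\langle\phi_j,x\rangle,\qquad R_{t,u}=\sum_{h_j\le l<h_{j+1}}r_l+\big\langle\phi(s_{h_{j+1}},\pi_t(s_{h_{j+1}})),u\big\rangle,$$

with $\operatorname{sign}0=1$. We use the episodes to estimate

$$\mathbb E^\nu[\sigma_x\langle\phi_j,u\rangle],\qquad\mathbb E^{\nu t}[\sigma_xR_{t,u}],\qquad|x|_{\nu t}.$$

Only actions strictly between the checkpoints need reweighting, so the importance weights are at most $A^{k-1}$. There are at most $1+mB$ data sets, each used for at most $3|T|^4$ means. By Hoeffding's inequality, $CH^2A^{2(k-1)}\zeta^{-2}\log(|T|BH)$ episodes per data set make all estimates $\zeta$-accurate with probability at least $1-1/(4H)$. This is within the claimed budget. We assume this event.

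**Fitting.** We choose $u_J,\dots,u_1\in T$ backwards, with $u_{J+1}\in T$ arbitrary. Let $e_j=\max_{\nu\in\mathcal P_j}|u_j-\tilde\theta|_\nu$, so that $e_{J+1}=0$.

Fix $\nu\in\mathcal D_j$. At layer $h_j$, let $Q_t$ be the action value of following $\pi_t$ through layer $h_{j+1}$ and acting optimally afterwards. Then $Q_t\le Q^*$ and $Q_{\tilde\theta}\ge Q^*-2k\zeta$. The estimate of $\mathbb E^{\nu t}[\sigma_xR_{t,u_{j+1}}]$ is within $\eta=e_{j+1}+2\zeta$ of $\mathbb E^\nu[\sigma_xQ_t]$.

Let $t(\nu)$ maximize this estimate for $x=0$. Since $Q_t\le Q^*$ pointwise,

$$\mathbb E^\nu|Q^*-Q_{t(\nu)}|=\mathbb E^\nu[Q^*-Q_{t(\nu)}]\le2\eta+2k\zeta.$$

The *discrepancy* of $u\in T$ is the largest absolute difference, over $\nu\in\mathcal D_j$ and $x\in T-T$, between the estimated means of $\sigma_x\langle\phi_j,u\rangle$ and $\sigma_xR_{t(\nu),u_{j+1}}$. By the preceding bounds, $\tilde\theta$ has discrepancy at most $\eta'=3\eta+(2k+2)\zeta$. Let $u_j$ minimize the discrepancy.

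Taking $x=u_j-\tilde\theta$ gives, for every $\nu\in\mathcal D_j$,

$$|x|_\nu=\mathbb E^\nu[\sigma_x\langle\phi_j,u_j\rangle]-\mathbb E^\nu[\sigma_x\langle\phi_j,\tilde\theta\rangle]\le2\eta'+2\zeta.$$

We pass to the empirical seminorms, apply Lemma 5, and pass back. This yields

$$e_j\le B^{1/m}(2\eta'+4\zeta)\le6B^{1/m}(e_{j+1}+4H\zeta).$$

Hence $e_1\le8H\zeta6^mB$.

Finally, at any state of layer $h$, greediness gives

$$V^*(s)-Q^*(s,\pi_{u_1}(s))\le2\zeta+\big\langle\phi(s,\pi_{\tilde\theta}(s))-\phi(s,\pi_{u_1}(s)),\ \theta^*-u_1\big\rangle.$$

The expectation of the right side under $\nu_0$ is at most $4\zeta+2e_1\le\varepsilon/H$. ∎

### Proposition 3

Put $\zeta=\varepsilon/(402(d+1)^2H)$. At each state, select at most $d+1$ actions by applying Lemma 5 with $m=1$ to the seminorms $|\langle\phi(s,a),\cdot\rangle|$. Let $\varphi$ be the feature vector of a uniformly random selected action at $s_h$ under $\nu_0$, and let $|x|_0=\mathbb E|\langle\varphi,x\rangle|$. Then

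$$\mathbb E^{\nu_0}\max_a|\langle\phi(s_h,a),x\rangle|\le(d+1)^2|x|_0.$$

So any $\theta$ with $|\theta-\theta^*|_0\le201\zeta$ solves the layer problem.

From episodes of $\nu_0$, form the empirical mean $o$ of $\varphi$ and the empirical version of $|\cdot|_0$. We require $\|o-\mathbb E\varphi\|_2\le\zeta$, and that the empirical seminorm be $\zeta$-accurate on the ball of radius 4. Put $o^*=\langle o,\theta^*\rangle\in[-1,1]$.

**Testing a direction.** To test $x$ with $\|x\|_2\le4$, collect fresh episodes that follow $\nu_0$ and then $\pi_x$. Let $f_x(\theta)$ be the empirical mean of

$$\mathbf 1[V_x(s_h)>0]\sum_{l=h}^H\big(r_l+V_\theta(s_{l+1})-\langle\phi(s_l,a_l),\theta\rangle\big).$$

This function is convex and $2H$-Lipschitz, and $f_x(\theta^*)$ has expectation zero. We have $V_{\theta-x}\ge V_\theta-V_x$ and $\langle\phi(s_l,a_l),x\rangle=V_x(s_l)$. Telescoping shows that $f_x(\theta-x)-f_x(\theta)$ is at least the empirical mean of $\max\{V_x(s_h),0\}$. We require this mean and $f_x(\theta^*)$ to be within $\zeta$ of their expectations.

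Let $g_x(\theta)=\langle o,\theta\rangle+2f_x(\theta)$, which is convex and $5H$-Lipschitz. Since $2\max\{V_x(s_h),0\}-\langle\varphi,x\rangle\ge|\langle\varphi,x\rangle|$, we obtain

$$g_x(\theta^*-x)\ge o^*+|x|_0-8\zeta,\qquad g_x\le o^*+3\zeta\ \text{ on }U, \tag{10}$$

where $U$ is the ball of radius $\zeta/(5H)$ around $\theta^*$.

**The algorithm.** Try the levels $L=2,\ 2-\zeta,\ 2-2\zeta,\dots$ down to $-2$. At each level, reset $K$ to the ball of radius 2 and repeat the following $\lceil2\cdot4^dd\ln(10H/\zeta)\rceil+1$ times. Abort if $K$ ever has zero volume.

1. Find $v_1,v_2\in K$ attaining the diameter $\Delta$ of $K$ in the empirical seminorm. If $\Delta\le200\zeta$, return $v_1$.
2. Find $v_0\in K$ such that the symmetric body $K_0=(K-v_0)\cap(v_0-K)$ has volume at least $2^{-d}\operatorname{vol}K$. Such a point exists because the integral of this volume over $v_0\in K$ is $2^{-d}(\operatorname{vol}K)^2$.
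3. Take a maximal set $Y\subseteq K$ whose pairwise differences lie outside $K_0/16$. The sets $y+K_0/32$ are disjoint and lie in $v_0+2(K-v_0)$, so $|Y|\le128^d$.
4. Let $u_i=v_0+(v_i-v_0)/4$ for $i=1,2$. Test every $x=y-u_i$ with $y\in Y$, and intersect $K$ with all the sets $\{g_x\le L\}$.

There are $2^{O(d)}(H/\varepsilon)^{O(1)}$ tests. By Hoeffding's inequality, with a net for the seminorm, polynomially many episodes per estimate meet all the requirements with probability at least $1-1/(4H)$.

**Correctness.** While $L\ge o^*+3\zeta$, (10) gives $U\subseteq K$. The algorithm does not abort during this time, and any point it returns is within $201\zeta$ of $\theta^*$ in $|\cdot|_0$. It remains to show that it returns no later than the level with $o^*+3\zeta\le L<o^*+4\zeta$.

Consider an iteration at this level with $\Delta>200\zeta$. Since $|u_1-u_2|_0\ge(\Delta-\zeta)/4$, some $i$ has $|\theta^*-u_i|_0\ge(\Delta-\zeta)/8$. By maximality of $Y$, we can write $\theta^*=y+w$ with $y\in Y$ and $w\in K_0/16$. Both points $v_0\pm16w$ lie in $K$, so $|w|_0\le(\Delta+\zeta)/32$. The tested direction $x=y-u_i$ therefore satisfies

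$$|x|_0\ge(3\Delta-5\zeta)/32>12\zeta.$$

By (10), the point $\theta^*-x=u_i+w$ is removed from $K$.

The body $u_i+w+K_0/2$ lies in $v_0+\frac{13}{16}(K-v_0)\subseteq K$ and is symmetric about the removed point. The new set $K$ is convex, so it misses at least half of this body. Each iteration thus multiplies the volume by at most $1-4^{-d}/2$. If all the iterations were completed, the volume would fall below that of $U$, which is impossible. ∎

### Theorem 3

**Upper bound.** If $\Psi=2^d$, use Proposition 3. Otherwise the minimizing $m$ is less than $d$, because $\binom{d+m}{m}\ge2^{\min\{d,m\}}$. Then $6^m\le\binom{d+m}{m}^3$, and Proposition 2 applies.

**Lower bound.** By Lemma 6 and a geometric mean, it suffices to prove $N_{\rm gen}\ge c\Psi^c$. Let $\psi=\log\Psi\le d$, and let $C_1\ge C_0^{64}$ be a constant fixed below. If $\psi\le2C_1D\log d$, then $\Psi$ is polynomial in $d\le1/\varepsilon$, and Lemma 6 suffices.

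Otherwise, let $n$ be the largest multiple of $D$ with $n\le\psi/C_1$. Then $n\ge\psi/(2C_1)\ge\log d$. Define $p$ by

$$nC_0^p\le d<nC_0^{p+1}.$$

We have $64\le p\le n$ and $\varepsilon\le1/d\le C_0^{-p}$.

We claim that $H\ge C_0\lceil n/p\rceil\lceil n/\ell\rceil$. Suppose not, and take $m=\min\{H,C_0\lceil n/p\rceil\}\le2C_0n/p$. Then $\lceil H/m\rceil\le\lceil n/\ell\rceil$, so

$$(\lceil H/m\rceil-1)\log A\le2n.$$

Moreover, $\log\binom{d+m}{m}\le m\log(e(1+d/m))$, and the right side increases with $m$. Therefore

$$\log\binom{d+m}{m}\le\frac{2C_0n}{p}\log\big(e(1+pC_0^p)\big)\le C_2n,$$

where $C_2$ depends only on $C_0$. The definition of $\Psi$ now gives $\psi\le(C_2+2)n$. This contradicts $n\le\psi/C_1$ once $C_1>C_2+2$, and proves the claim.

Corollary 1 therefore applies, and $N_{\rm gen}\ge2^{n/8-2}\ge\frac14\Psi^{1/(16C_1)}$. ∎
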